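# A short proof of the convergence rate of iterative thresholding sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative thresholding estimates a sparse principal subspace by inserting a thresholding step into orthogonal iteration. Under a spiked covariance model, Ma (2013) derived its rate of convergence and showed that it excludes all coordinates of low signal. In this paper, we give a short, self-contained proof of both results. The iterates are compared directly with the population eigenspaces, so that a single deterministic recursion controls the estimation error, the number of iterations and the noise level in each column. The proof keeps the original tuning constants and stopping rule. It also removes one of the original assumptions and weakens another.

## 1. Introduction

When the number of features $p$ is large relative to the sample size $n$, the leading eigenvectors of the sample covariance matrix can be far from their population counterparts. A standard setting for studying this effect is the spiked covariance model [7]. With the noise variance scaled to one, the $n\times p$ data matrix is

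$$
X=VA'+Z,\qquad A=[\lambda_1q_1,\ldots,\lambda_{\bar m}q_{\bar m}].\tag{1.1}
$$

Here, $\lambda_1\ge\cdots\ge\lambda_{\bar m}>0$, the $q_j$ are orthonormal, and all entries of the $n\times\bar m$ matrix $V$ and the $n\times p$ matrix $Z$ are independent standard normal variables. The rows of $X$ have covariance matrix $\Sigma=I+AA'$. The aim is to estimate the span of $q_1,\ldots,q_m$ for a given $m\le\bar m$.

For a sparse leading eigenvector, Johnstone and Lu [8] obtained consistency by keeping only the features with large sample variance. Ma [11] took their estimator as the starting point of a thresholded orthogonal iteration, called ITSPCA. His main result, Theorem 3.2 of [11], gives its rate of convergence over weak-$\ell_r$ balls. The spikes may vanish, diverge or coincide, and a gap is required only after the $m$th. Theorem 3.3 of [11] adds that the iterates vanish on all coordinates of low signal.

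The proof in Section 6 of [11] introduces an oracle sequence, which is told the coordinates of high signal. It passes from the target to an eigenspace of a restricted population matrix, then to an eigenspace of a restricted sample matrix, and then to the oracle iterates. It rests on five lemmas and two propositions that are proved in a supplement. Three of them use the Davis–Kahan theorem [3], and one uses Wedin's theorem [14]. Later work on sparse canonical correlation [1] and sparse matrix denoising [15] follows this plan.

Direct comparison with the population eigenspace has been used for truncated iterations under exact sparsity [16, 13, 10]; Liu and Aravkin [10] also discuss thresholding. Zhang, Yang and Xue [17] analyze a different thresholding algorithm, with exact sparsity and sample splitting. These results do not yield the theorems of [11]. The closest antecedent of our argument is the analysis of the noisy power method by Hardt and Price [6].

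In this paper, we keep Ma's oracle sequence as a source of independence, but regard it as a perturbed orthogonal iteration for $\Sigma$ itself. This simplifies the proof in three ways. First, the two intermediate eigenspaces disappear, together with their perturbation analyses. Second, convergence follows from one linear recursion with a fixed contraction factor. The same recursion, after a summation by parts, shows that the threshold of each column exceeds its noise level, however close the leading spikes are. Third, one estimate bounds both the bias and the signal on the excluded coordinates.

Section 2 recalls the algorithm, and Section 3 states the assumptions and the theorem. Section 4 contains the complete proof, which uses no result from [11] or its supplement.

## 2. Methodology

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the largest absolute entry. For a set $J$ of coordinates, $|J|$ is its cardinality and $\Pi_J$ is the projection onto those coordinates. For a projection $P$, let $P^\perp=I-P$. Put $S=X'X/n$, $\lambda_{\bar m+1}=0$ and

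$$
p_n=p\vee n,\qquad \delta=\sqrt{\frac{\log p_n}{n}},\qquad \ell_j=1+\lambda_j^2,\qquad g_j=\ell_j-\ell_{j+1},\qquad h(x)=\frac{x^2}{x+1}.
$$

Let $P_j$ be the projection onto the span of $q_1,\ldots,q_j$. A subspace estimator with projection $\widehat P$ has loss $\|P_m-\widehat P\|^2$.

For a matrix $T$ of full column rank, $\operatorname{qr}(T)$ is the orthonormal factor in its QR factorization. For every $j$, the first $j$ columns of $T$ and of $\operatorname{qr}(T)$ have the same span.

### 2.2. Iterative thresholding algorithm

The algorithm of [11] takes constants $\alpha,\gamma>0$ and a measurable function $\eta$ such that, for all $t>0$,

$$
|\eta(x,t)-x|\le t\quad\text{for all }x,\qquad \eta(x,t)=0\quad\text{for }|x|\le t.\tag{2.1}
$$

*Initialization.* Let $B=\{\nu:S_{\nu\nu}\ge1+\alpha\delta\}$. The columns of $\widehat Q^{(0)}$ are the $m$ leading eigenvectors of the submatrix $S_{BB}$, in order, padded with zeros. Let $\ell_j^B$ be the larger of $1$ and the $j$th largest eigenvalue of $S_{BB}$, with $\ell_j^B=1$ for $j>|B|$.

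*Iteration.* Set $\gamma_j=\gamma\delta(\ell_j^B)^{1/2}$. Let $\mathcal T$ act on a $p\times m$ matrix by applying $\eta(\cdot,\gamma_j)$ to each entry of column $j$. Then

$$
\widehat Q^{(k)}=\operatorname{qr}\bigl(\mathcal T(S\widehat Q^{(k-1)})\bigr),\qquad k\ge1.
$$

The projection onto the range of $\widehat Q^{(k)}$ is denoted by $\widehat P^{(k)}$.

*Stopping.* The number of iterations is

$$
K_s=\frac{1.1\,\ell_1^B}{\ell_m^B-\ell_{m+1}^B}\left[\Bigl(1+\frac1{\log2}\Bigr)\log n+0\vee\log h(\ell_1^B-1)\right],
$$

rounded to an integer in either direction.

Eigenvectors and signs are chosen by a fixed measurable rule. If $|B|<m$, or if a matrix to be factorized has rank less than $m$, all remaining iterates are set to zero. This convention serves only to define the iterates for every dataset.

## 3. Statistical properties

### 3.1. Assumptions

The integers $m\le\bar m$ and the exponent $r\in(0,2)$ are fixed. The dimension $p$, the spikes $\lambda_j^2$ and the radii $s_j$ below may vary with $n$. Let $\mathcal F_n$ be the class of models (1.1) in which, for all $j\le\bar m$ and all $\nu$, the $\nu$th largest absolute entry of $q_j$ is at most $s_j\nu^{-1/r}$.

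**Condition GR′.** As $n\to\infty$,

$$
\delta\to0,\qquad \lambda_1^2=O(p_n),\qquad \delta=o(\lambda_{\bar m}^2),\qquad \lambda_1^2/\lambda_{\bar m}^2=O(n\delta^{1+r/2}).
$$

**Condition SP′.** For each $j\le\bar m$, we have $s_j\ge1$ and $s_j^r(\delta/\lambda_j^2)^{1-r/2}=o(1)$.

**Condition AD$(m,\kappa)$.** For a constant $\kappa\ge1$ and all large $n$, we have $g_m\ge\lambda_1^2/\kappa$.

The assumptions of [11] imply these conditions. Condition GR of [11] is GR′ together with the requirement that each ratio $\lambda_1^2/g_j$ has a limit. Condition SP of [11] is SP′ with $o(1\wedge\lambda_1^4)$ in place of $o(1)$. Condition AD is unchanged.

The difference between SP and SP′ matters for weak signals. For example, take $\bar m=r=1$, $p=n$, bounded $s_1$ and $\lambda_1^2=n^{-a}$ with $a>0$. Then SP requires $a<1/10$, while GR′ and SP′ hold for all $a<1/2$.

### 3.2. Key quantities

The error bound involves the quantities called $\tau_{nj}$, $M_n$ and $\varepsilon_{nm}$ in [11]:

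$$
\tau_j=\sqrt{\frac{\log p_n}{n\,h(\lambda_j^2)}}=\frac{\delta\sqrt{\ell_j}}{\lambda_j^2},\qquad
M=p\wedge\sum_{j=1}^{\bar m}\frac{s_j^r}{\tau_j^r},\qquad
\varepsilon_m=\frac{\delta\sqrt{\ell_1\ell_{m+1}}}{g_m}.
$$

Since $h$ is increasing, $\tau_1\le\cdots\le\tau_{\bar m}$. With $\beta=0.9(\gamma-2\sqrt3)/\sqrt m$, the sets of high and low signal coordinates are

$$
H=\{\nu:|q_{\nu j}|\ge\beta\tau_j\text{ for some }j\le\bar m\},\qquad L=H^c.
$$

Finally, the population counterpart of the stopping time is

$$
K=\frac{\ell_1}{g_m}\left[\Bigl(1+\frac1{\log2}\Bigr)\log n+0\vee\log h(\lambda_1^2)\right].
$$

### 3.3. Main result

The following statement contains Theorems 3.2 and 3.3 of [11].

**Theorem 3.1.** *Assume Conditions GR′, SP′ and AD$(m,\kappa)$, and let $\alpha,\gamma>2\sqrt3$. There are absolute constants $C_0,C_2$ and a constant $C_1=C_1(\gamma,r,m,\kappa)$ such that, for all sufficiently large $n$ and uniformly over $\mathcal F_n$, the following hold with probability at least $1-C_0p_n^{-2}$:*

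1. *$K_s\in[K,2K]$;*
2. *for $0\le k\le2K$, the matrix $\widehat Q^{(k)}$ is orthonormal and its rows in $L$ are zero;*
3. *for $K\le k\le2K$, and in particular for $k=K_s$,*

$$
\|P_m-\widehat P^{(k)}\|^2\le C_1M\tau_m^2+C_2\varepsilon_m^2=o(1).\tag{3.1}
$$

## 4. Proof

### 4.1. Main ideas and outline of proof

Throughout, $n$ is sufficiently large and $\Pi=\Pi_H$. The letter $C$ denotes constants that depend only on $(\gamma,r,m)$. The symbols $o(\cdot)$ and $O(\cdot)$ stand for deterministic bounds that are uniform over $\mathcal F_n$, coordinates, unit vectors and iterations. They may depend on any of the fixed parameters.

*The oracle sequence.* Let $Q^{(k)}$, $k\ge0$, be the iterates obtained by running the whole algorithm, including initialization, on $\Pi S\Pi$ in place of $S$. This is the oracle sequence of [11], with the low coordinates set to zero as in [15]. Each $Q^{(k)}$ is a function of $X\Pi$. Its rows in $L$ vanish, because $\eta(0,t)=0$ and QR factorization preserves the range.

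*Major steps.* Section 4.2 treats orthogonal iteration for $\Sigma$ with an arbitrary small error at each step. Sections 4.3 and 4.4 bound the errors made by one multiplication and by the initialization. Section 4.5 applies these bounds to the oracle sequence, and then shows that it equals the actual sequence.

*Standard facts.* We use Weyl's inequality: corresponding ordered eigenvalues of two symmetric matrices differ by at most the norm of their difference. We also use the largest canonical angle $\theta$ between two subspaces of equal dimension [12]. If $P$ projects onto one of them and $U$ is an orthonormal basis of the other, then

$$
\sin\theta=\|P-UU'\|=\|P^\perp U\|,\qquad \tan\theta=\sup_{x\ne0}\frac{\|P^\perp Ux\|}{\|PUx\|}.
$$

Besides the normal tail bound, we need two probability inequalities, valid for all $t>0$.

- **(G1)** If $G$ is an $n_1\times n_2$ standard normal matrix, then with probability at least $1-2e^{-t^2/2}$, every unit vector $x$ satisfies $\bigl|\|Gx\|-\sqrt{n_1}\bigr|\le\sqrt{n_2}+t$ ([2], Theorem II.13).
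- **(G2)** With probability at least $1-2e^{-t}$, we have $|\chi_n^2-n|\le2\sqrt{nt}+2t$ ([9], Lemma 1).

### 4.2. Perturbed orthogonal iteration

The first lemma is deterministic. For an orthonormal $p\times m$ matrix $Q^{(k)}$, let $u_j^{(k)}$ be its $j$th column, and let $P_j^{(k)}$ be the projection onto the span of its first $j$ columns.

**Lemma 4.1.** *Let $0<\zeta\le g_m/4$. Let $Q^{(0)}$ consist of the $m$ leading orthonormal eigenvectors, in order, of a symmetric matrix $\widetilde S$ with $\|\widetilde S-\Sigma\|\le\zeta$. Suppose that*

$$
Q^{(k)}=\operatorname{qr}\bigl(\Sigma Q^{(k-1)}+E^{(k)}\bigr),\qquad \|E^{(k)}\|\le\zeta,\qquad k\ge1.
$$

*Then every matrix being factorized has rank $m$. Moreover, for all $k\ge0$ and $j\le m$,*

$$
g_j\|P_j-P_j^{(k)}\|\le4\zeta,\tag{4.1}
$$

$$
(u_j^{(k)})'\Sigma u_j^{(k)}\le\ell_j+4m\zeta,\tag{4.2}
$$

$$
\|P_m-P_m^{(k)}\|\le\exp\Bigl(-\frac{kg_m}{2\ell_1}\Bigr)+\frac4{g_m}\sup_{i\ge1}\|P_m^\perp E^{(i)}\|.\tag{4.3}
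$$

*Proof.* Inequality (4.1) is trivial when $g_j<4\zeta$. Consider the remaining indices $j$, which include $m$. Let $\theta_k$ be the largest angle between the ranges of $P_j$ and $P_j^{(k)}$. We show by induction on $k$, for all these $j$ together, that

$$
\tan\theta_k\le4\zeta/g_j\le1.
$$

Let $U$ consist of the first $j$ columns of $Q^{(0)}$. Then $\widetilde SU=UD$, where $D$ is diagonal with entries at least $\ell_j-\zeta$. The identity

$$
P_j^\perp UD=\Sigma P_j^\perp U+P_j^\perp(\widetilde S-\Sigma)U
$$

gives $(\ell_j-\zeta)\sin\theta_0\le\ell_{j+1}\sin\theta_0+\zeta$. Hence $\sin\theta_0\le2\zeta/g_j\le1/2$, and $\tan\theta_0\le4\zeta/g_j$.

For the induction step, take a unit vector $x\in\mathbb R^m$ supported on the first $j$ coordinates. Put $u=Q^{(k-1)}x$ and $u^+=\Sigma u+E^{(k)}x$. Since $\tan\theta_{k-1}\le1$, we have $\|P_ju\|\ge1/2$. Therefore

$$
\begin{aligned}
\|P_ju^+\|&\ge(\ell_j-2\zeta)\|P_ju\|\ge(\ell_{j+1}+g_j/2)\|P_ju\|,\\
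\|P_j^\perp u^+\|&\le\bigl(\ell_{j+1}\tan\theta_{k-1}+2\|P_j^\perp E^{(k)}\|\bigr)\|P_ju\|.
\end{aligned}
$$

For $j=m$, the first line shows that $u^+\ne0$, which proves the rank assertion. The multiples of the vectors $u^+$ make up the range of $P_j^{(k)}$. Dividing the second line by the first thus gives

$$
\tan\theta_k\le\rho\tan\theta_{k-1}+(1-\rho)\frac{4\|P_j^\perp E^{(k)}\|}{g_j},\qquad 1-\rho=\frac{g_j}{\ell_j+\ell_{j+1}}.\tag{4.4}
$$

The right side is a convex combination of two numbers that are at most $4\zeta/g_j$. This completes the induction and proves (4.1). Iterating (4.4) for $j=m$, with $\tan\theta_0\le1$ and $\rho\le\exp(-g_m/(2\ell_1))$, proves (4.3).

For (4.2), sum by parts to write $\Sigma=I+\sum_{i\le\bar m}g_iP_i$. Let $u=u_j^{(k)}$. For $i<j$ we have $P_i^{(k)}u=0$, so $\|P_iu\|^2\le\|P_iu\|\le\|P_i-P_i^{(k)}\|$. By (4.1),

$$
u'\Sigma u\le1+\sum_{i\ge j}g_i+\sum_{i<j}g_i\|P_i-P_i^{(k)}\|\le\ell_j+4m\zeta.\qquad\square
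$$

**Remark 4.1.** The bound on $\theta_0$ is the argument of Davis and Kahan [3], and (4.4) is a variant of Lemma 2.3 of Hardt and Price [6]. The nesting of the subspaces in orthogonal iteration is classical [5]. Their use here is to obtain (4.2), which assumes no gap among the first $m$ eigenvalues. When $g_i$ is small, $P_i$ may be poorly estimated, but it enters $\Sigma$ with the same small weight $g_i$.

### 4.3. A single multiplication

We begin with the consequences of sparsity. For $t>0$, the usual weak-$\ell_r$ calculation (cf. [4]) gives

$$
\sum_\nu(q_{\nu j}^2\wedge t^2)\le\int_0^\infty(s_j^2x^{-2/r}\wedge t^2)\,dx=\frac2{2-r}s_j^rt^{2-r}.\tag{4.5}
$$

Write $a_j=\delta/\lambda_j^2$. Then $a_j\to0$ by GR′, and $s_j^ra_j^{1-r/2}\to0$ by SP′. Also,

$$
\tau_j^2=a_j(a_j+\delta)\in[\delta a_j,\,a_j],\qquad \lambda_j^2\tau_j^2=\delta(a_j+\delta)=o(\delta).\tag{4.6}
$$

**Lemma 4.2.** *We have $|H|\le CM$ and $\|\Pi_Lq_j\|\le C\sqrt M\,\tau_j$ for all $j\le\bar m$. In addition,*

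$$
M\ge1,\qquad M\tau_1^2=o(1),\qquad M=o(n\lambda_{\bar m}^2).
$$

*Proof.* At most $(s_j/(\beta\tau_j))^r$ entries of $q_j$ have absolute value $\beta\tau_j$ or more. Together with $|H|\le p$, this gives the first claim. Next, $\|\Pi_Lq_j\|^2$ is at most $p\beta^2\tau_j^2$, and by (4.5) it is also at most $Cs_j^r\tau_j^{2-r}$. This gives the second claim.

We have $M\ge1$ because $\tau_j\le1\le s_j$. By (4.6),

$$
M\tau_1^2\le\sum_js_j^r\tau_j^{2-r}\le\sum_js_j^ra_j^{1-r/2}=o(1)
$$

and

$$
M\le\sum_js_j^r(\delta a_j)^{-r/2}=\sum_j\bigl(s_j^ra_j^{1-r/2}\bigr)\frac{\lambda_j^2}{\delta^{1+r/2}}=o(n\lambda_{\bar m}^2).
$$

The last step uses the bound on $\lambda_1^2/\lambda_{\bar m}^2$ in GR′. $\square$

The error of one iteration will be measured by

$$
\omega=\delta\sqrt{\ell_1M}=\lambda_1^2\sqrt M\,\tau_1=o(\lambda_1^2).\tag{4.7}
$$

The next lemma splits $Su$ into its high and low coordinates. The same vector $y$ appears as the bias in the first part and as the signal in the second.

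**Lemma 4.3.** *On an event of probability at least $1-6p_n^{-2}$, there is a matrix $\Delta$ with*

$$
\|\Delta\|=o(\lambda_1^2),\qquad \|P_m^\perp\Delta\|\le7g_m\varepsilon_m+C\omega,\tag{4.8}
$$

*for which the following holds. For every unit vector $u$ supported on $H$, there is a vector $y$ supported on $L$ such that*

$$
\Pi Su=\Sigma u+\Delta u-y,\qquad \Pi_LSu=y+\Pi_LZ'Xu/n,\tag{4.9}
$$

$$
\|y\|_\infty\le\beta\delta\,\varphi(u),\qquad \|y\|\le C\sqrt M\,\delta\,\varphi(u),\tag{4.10}
$$

*where*

$$
\varphi(u)=\sqrt{m\,u'\Sigma u}+\sqrt{\ell_1}\bigl(\sqrt{\bar m}\,\|P_m^\perp u\|+o(1)\bigr).
$$

*In particular, $\|\Pi(S-\Sigma)\Pi\|\le\|\Delta\|=o(\lambda_1^2)$.*

*Proof.* Put $d=\sqrt{|H|/n}+3\delta$. By Lemma 4.2 and GR′, we have $d\le C\delta\sqrt M$ and $d=o(\lambda_{\bar m})$.

Let $Z_H$ consist of the columns of $Z$ in $H$, and let $V_0=\operatorname{qr}(V)$. Given $V$, the matrix $V_0'Z_H$ is standard normal. Apply (G1) with $t=2\sqrt{\log p_n}$ to $V$, $Z_H$ and $V_0'Z_H$. Since $\bar m\le\log p_n$ and $\|V'Z_H\|\le\|V\|\,\|V_0'Z_H\|$, with probability at least $1-6p_n^{-2}$,

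$$
\|V'V/n-I\|\le7\delta,\qquad \|Z_H'Z_H/n-I\|\le2d+d^2,\qquad \|V'Z_H/n\|\le2d.
$$

Define $R=(V'X/n-A')\Pi$ and $N=\Pi(Z'X/n-I)\Pi$. Substituting $X=VA'+Z$ gives

$$
\|R\|\le7\delta\lambda_1+2d,\qquad \|N\|\le2d\lambda_1+2d+d^2\le5d\sqrt{\ell_1}\le C\omega.
$$

Set $\Delta=AR+N$. Since $\|A\|=\lambda_1$ and $\|P_m^\perp A\|=\lambda_{m+1}$,

$$
\|\Delta\|\le7\delta\lambda_1^2+C\omega,\qquad \|P_m^\perp\Delta\|\le7\delta\lambda_1\lambda_{m+1}+C\omega.
$$

This proves (4.8).

Now let $u=\Pi u$ be a unit vector. Put $w=V'Xu/n=A'u+Ru$ and $y=\Pi_LAw$. Then

$$
Su=Aw+Z'Xu/n,\qquad \Pi Z'Xu/n=u+Nu,
$$

and (4.9) follows by applying $\Pi$ and $\Pi_L$ to the first equation.

Finally, $y=\sum_i\lambda_iw_i\Pi_Lq_i$, where $\|\Pi_Lq_i\|_\infty\le\beta\tau_i$ and $\|\Pi_Lq_i\|\le C\sqrt M\,\tau_i$. Both bounds in (4.10) therefore follow once we show that $\sum_i\tau_i\lambda_i|w_i|\le\delta\varphi(u)$. By (4.6) and $d=o(\lambda_{\bar m})$,

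$$
\tau_i\lambda_i\|R\|\le7\delta\lambda_1(\tau_i\lambda_i)+2\delta\sqrt{\ell_i}\,\frac d{\lambda_i}=o(\delta\sqrt{\ell_1}).
$$

Since $w_i=\lambda_iq_i'u+(Ru)_i$ and $\tau_i\lambda_i^2=\delta\sqrt{\ell_i}$, we obtain

$$
\sum_{i\le\bar m}\tau_i\lambda_i|w_i|\le\delta\sum_{i\le\bar m}\sqrt{\ell_i}\,|q_i'u|+o(\delta\sqrt{\ell_1}).
$$

The Cauchy–Schwarz inequality, applied separately to $i\le m$ and $i>m$, bounds this by $\delta\varphi(u)$. $\square$

### 4.4. The initial point

Each $nS_{\nu\nu}/\Sigma_{\nu\nu}$ has the $\chi_n^2$ distribution. By (G2) with $t=3\log p_n$, with probability at least $1-2p_n^{-2}$,

$$
|S_{\nu\nu}/\Sigma_{\nu\nu}-1|\le2\sqrt3\,\delta+6\delta^2\qquad\text{for all }\nu.\tag{4.11}
$$

Let $\Omega$ be the intersection of this event with that of Lemma 4.3. It has probability at least $1-8p_n^{-2}$. As in [8], we use (4.11) to locate the set $B$.

**Lemma 4.4.** *On $\Omega$, the following hold:*

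1. *$B\subset H$;*
2. *the matrix $\widetilde S=\Pi_BS\Pi_B+\Pi_{B^c}$ satisfies $\|\widetilde S-\Sigma\|=o(\lambda_1^2)$;*
3. *$\widehat Q^{(0)}$ consists of $m$ leading eigenvectors of $\widetilde S$, and $\ell_j^B=\ell_j+o(\lambda_1^2)$ for $j\le m+1$;*
4. *$K_s\in[K,2K]$.*

*Proof.* For $\nu\in L$, (4.6) gives

$$
\Sigma_{\nu\nu}=1+\sum_j\lambda_j^2q_{\nu j}^2=1+o(\delta).
$$

Since $\alpha>2\sqrt3$, (4.11) yields $S_{\nu\nu}<1+\alpha\delta$. This is claim 1.

For $\nu\notin B$, (4.11) gives $\Sigma_{\nu\nu}\le1+2\alpha\delta$, so $q_{\nu j}^2\le2\alpha a_j$ for every $j$. By (4.5) and SP′, $\|\Pi_{B^c}q_j\|=o(1)$. Now

$$
\widetilde S-\Sigma=\Pi_B(S-\Sigma)\Pi_B+(\Pi_BAA'\Pi_B-AA').
$$

The first term has norm $o(\lambda_1^2)$ by claim 1 and Lemma 4.3. The second has norm at most $2\lambda_1\|\Pi_{B^c}A\|=o(\lambda_1^2)$. This is claim 2.

By Weyl's inequality, the $j$th eigenvalue of $\widetilde S$ is $\ell_j+o(\lambda_1^2)$. It exceeds $1$ for $j\le m$, since $\lambda_m^2\ge g_m\ge\lambda_1^2/\kappa$. As $\widetilde S$ is block diagonal with blocks $S_{BB}$ and $I$, we get $|B|\ge m$ and claim 3.

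By claim 3 and AD$(m,\kappa)$, the three ratios

$$
\frac{\ell_1^B}{\ell_1},\qquad \frac{\ell_m^B-\ell_{m+1}^B}{g_m},\qquad \frac{h(\ell_1^B-1)}{h(\lambda_1^2)}
$$

are all $1+o(1)$. Since $K\ge\log n$, rounding is negligible, and $K_s=(1.1+o(1))K$. $\square$

### 4.5. Proof of main result

*Proof of Theorem 3.1.* Claim 1 holds on $\Omega$ by Lemma 4.4. The oracle selects the set $B\cap H$, which equals $B$ on $\Omega$. So on $\Omega$ the oracle and actual sequences have the same initial matrix and the same thresholds. Steps 1 and 2 take place on this event.

*Step 1: the columns of the oracle sequence.* Define

$$
E^{(k)}=\mathcal T(\Pi SQ^{(k-1)})-\Sigma Q^{(k-1)}.
$$

By (2.1), thresholding changes column $j$ of $\Pi SQ^{(k-1)}$ by a vector of norm at most $\gamma_j\sqrt{|H|}\le C\omega$. If $Q^{(k-1)}$ is orthonormal, (4.9) and (4.10) therefore give

$$
\|E^{(k)}-\Delta Q^{(k-1)}\|\le C\omega\Bigl(1+\max_{j\le m}\frac{\varphi(u_j^{(k-1)})}{\sqrt{\ell_1}}\Bigr).\tag{4.12}
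$$

Every unit vector satisfies $\varphi(u)=O(\sqrt{\ell_1})$. Hence $\|E^{(k)}\|=o(\lambda_1^2)$ by (4.7) and (4.8). This bound is trivially true if $Q^{(k-1)}=0$, so it holds for all $k$.

By Lemma 4.4 and AD$(m,\kappa)$, Lemma 4.1 now applies with some $\zeta=o(\lambda_1^2)$. In particular, all oracle iterates are orthonormal. Let $u=u_j^{(k)}$ with $j\le m$, and note that $\ell_1\le\kappa\ell_j$. Then (4.1) and (4.2) give $\|P_m^\perp u\|=o(1)$ and $u'\Sigma u\le(1+o(1))\ell_j$. Together with the last assertion of Lemma 4.3, this shows that

$$
\varphi(u)\le(1+o(1))\sqrt{m\ell_j},\qquad u'Su\le(1+o(1))\ell_j.\tag{4.13}
$$

*Step 2: the error of the oracle sequence.* By (4.13), the right side of (4.12) is at most $C\omega$. So (4.8) gives $\|P_m^\perp E^{(k)}\|\le7g_m\varepsilon_m+C\omega$ for all $k$. For $k\ge K$, the definition of $K$ gives

$$
\exp(-kg_m/\ell_1)\le\frac1{n\,h(\lambda_1^2)}\le\tau_1^2.
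$$

Hence, by (4.3), (4.7) and $M\ge1$,

$$
\|P_m-P_m^{(k)}\|\le\tau_1+28\varepsilon_m+\frac{C\omega}{g_m}\le C\kappa\sqrt M\,\tau_m+28\varepsilon_m.
$$

Squaring gives the bound (3.1) for the oracle sequence, with $C_2=2\cdot28^2$. The bound tends to zero, because $\tau_m\le\kappa\tau_1$, $M\tau_1^2=o(1)$ and $\varepsilon_m\le\kappa(\delta+a_1)$.

*Step 3: the two sequences agree.* We first define one more event, without conditioning on $\Omega$. Fix $\nu\in L$ and an oracle column $u=u_j^{(k)}$. The vector $Xu=X\Pi u$ is a function of $X\Pi$, and the column $z_\nu$ of $Z$ is independent of $X\Pi$. Given $X\Pi$, the variable $z_\nu'Xu/n$ is therefore centered normal with variance $u'Su/n$. With probability at least $1-2p_n^{-6}$,

$$
|z_\nu'Xu|/n\le2\sqrt3\,\delta\sqrt{u'Su}.\tag{4.14}
$$

By GR′ and AD$(m,\kappa)$, we have $\ell_1/g_m=O(1/\delta)$ and $h(\lambda_1^2)=O(p_n)$. Hence

$$
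K=O(\delta^{-1}\log p_n)=O(n\delta)=o(n).
$$

There are thus at most $p_n^2$ triples $(\nu,j,k)$ with $0\le k\le2K$. The event $\Omega'$ that (4.14) holds for all of them has probability at least $1-p_n^{-2}$.

On $\Omega\cap\Omega'$, combine (4.9), (4.10), (4.13) and (4.14). For every such triple,

$$
|(Su_j^{(k)})_\nu|\le\bigl(\beta\sqrt m+2\sqrt3+o(1)\bigr)\delta\sqrt{\ell_j}<\gamma_j.
$$

The last inequality holds because $\beta\sqrt m+2\sqrt3<\gamma$ and $\ell_j^B=(1+o(1))\ell_j$. Thresholding therefore sets all rows of $SQ^{(k)}$ in $L$ to zero, and

$$
\mathcal T(SQ^{(k)})=\mathcal T(\Pi SQ^{(k)}),\qquad 0\le k\le2K.
$$

Since $\widehat Q^{(0)}=Q^{(0)}$, induction gives $\widehat Q^{(k)}=Q^{(k)}$ for all $k\le2K$. This proves claim 2, and claim 3 follows from Step 2. The event $\Omega\cap\Omega'$ has probability at least $1-9p_n^{-2}$, so we may take $C_0=9$. $\square$
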